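\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\vect}{\operatorname{vec}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\title{A short proof of the convergence order of an implicit algorithm for eigenvector nonlinearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the J-version algorithm of Jarlebring and Upadhyaya for eigenvalue problems whose matrix depends on the eigenvectors but not on their scaling. Their main theorem says that iterates converging monotonically to a solution with an invertible Jacobian do so with the order of Newton's method, which is quadratic for smooth problems. We prove this by subtracting the equations for the solution from the equations for one step. Beyond linear algebra, the proof uses only Euler's identity for homogeneous functions and the fundamental theorem of calculus, and it does not need monotonicity. For several eigenvectors the Jacobian is known to be always singular. We show that the same proof applies to orthogonally invariant problems of this kind, provided that the Jacobian has the largest possible rank and the basis is fixed by a linear side condition.
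\end{abstract}

\section{Introduction}\label{sec:intro}

Let $p<n$, and let $A$ map $\RR^{n\times p}$ to the real symmetric $n\times n$ matrices. The eigenvector-dependent nonlinear eigenvalue problem asks for $V\in\RR^{n\times p}$ and $S\in\RR^{p\times p}$ with
\begin{equation}\label{eq:main}
A(V)V=VS,\qquad V^TV=I_p .
\end{equation}
Write $v=\vect(V)$, and let $J(v)$ be the Jacobian of $f(v):=\vect(A(V)V)$. The \emph{J-version} algorithm of Jarlebring and Upadhyaya \cite{JU} obtains the next pair $(V^{(k+1)},S^{(k+1)})$ from
\begin{equation}\label{eq:step}
J(v^{(k)})\,v^{(k+1)}=\vect\bigl(V^{(k+1)}S^{(k+1)}\bigr),\qquad (V^{(k+1)})^TV^{(k+1)}=I_p .
\end{equation}
For $p=1$, a step amounts to computing an eigenpair of $J(v^{(k)})$. The self-consistent field (SCF) iteration of quantum chemistry uses eigenpairs of $A(V^{(k)})$ instead, and its rate is typically linear \cite{BLL}.

The main theorem of \cite{JU} (Theorem~5; we use the numbering of the 2020 preprint) concerns problems where $A(V)$ depends only on the range of $V$. It states that a sequence satisfying \eqref{eq:step} has the convergence order of Newton's method, if it converges monotonically to a solution at which the Jacobian of the system \eqref{eq:main} is invertible. The purpose of this paper is to give a simpler proof.

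The original proof uses the identity $J(v)v=f(v)$ to recast \eqref{eq:step} as a Newton update in which two blocks of the Jacobian depend on the next iterate. The defect in the Newton equation is then bounded three times: in terms of the step, in terms of the error (by monotonicity), and in terms of the residual of \eqref{eq:main} (by the implicit function theorem). The order finally follows from a theorem on inexact Newton methods \cite[Theorem~3.3]{DES}. Of these ingredients we keep only the first identity, whose proof takes one line. The rest is replaced by an exact linear equation for the new error.

Several ideas that we use have appeared before. The identity $J(v)v=f(v)$ is Euler's. Its use for eigenvector nonlinearities goes back to \cite[Lemma~2.1]{JKM}; see also \cite{AHP} and \cite[Theorem~2]{JU}. The closest work apart from \cite{JU} is that of Bai, Lu and Vandereycken \cite{BLV} on robust Rayleigh quotient minimization, a problem with $p=1$, where a reformulation with second derivatives makes SCF quadratically convergent. As we recall their argument, it observes that the current matrices act on the exact eigenvector with a second-order error, and then applies eigenvector perturbation theory for symmetric pencils. Formula \eqref{eq:remainder} below is the same observation in our setting. We need no perturbation theory after it, and $J$ may be nonsymmetric. Expressing the new error through a Taylor remainder is also the textbook approach to Newton's method itself \cite{OR}.

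For $p>1$ the Jacobian of \eqref{eq:main} is always singular, as pointed out by Gao, Yang and Meza \cite{GYM}; see \cite[Section~3.2]{W}. For Newton's method, this has been handled with pseudoinverses \cite{W} and with basis alignment \cite{LWB}. Another remedy is to replace orthonormality by a linear normalization; see the discussion in \cite[Section~1]{LWB}. We borrow the idea of alignment and apply it to \eqref{eq:step}.

The paper is organized as follows. Section~\ref{sec:inv} states the assumptions. Section~\ref{sec:proof} contains the theorem of \cite{JU}, without the monotonicity hypothesis, and its complete proof. The remaining parts are supplements: Section~\ref{sec:several} treats a Jacobian of maximal rank under a side condition on the basis, and Section~\ref{sec:examples} shows that the order is sharp and that the side condition cannot simply be dropped.

As in \cite{JU}, a lower-case letter stands for the vectorization of the corresponding matrix, so that $s=\vect(S)$, $e=\vect(E)$ and $d=\vect(D)$. We stack $v$ and $s$ into one vector $x$, and similarly for $x^{(k)}$ and $x_*$. The matrices $S^{(k)}$ need not be symmetric. We use the Euclidean norm and the matrix norm it induces.

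\section{Notion of scaling invariance}\label{sec:inv}

Throughout, $(V_*,S_*)$ is a fixed solution of \eqref{eq:main}.

\begin{assumption}[Scaling invariance and smoothness]\label{asmp}
We have $A(tV)=A(V)$ for all $V$ and all $t>0$, and $f$ is continuously differentiable near $v_*$.
\end{assumption}

The basis invariance assumed in \cite{JU} means that $A(V)$ is a function of $h(VV^T)$, where $h$ is the Heaviside function. It implies scaling invariance, since $h(t^2VV^T)=h(VV^T)$.

Problem \eqref{eq:main} reads $F(x)=0$, where $F$ and its Jacobian $F_*'$ at $x_*$ are given by
\begin{equation}\label{eq:jac}
F(x)=\begin{bmatrix}f(v)-\vect(VS)\\ \vect(V^TV-I_p)\end{bmatrix},
\qquad
F_*'\begin{bmatrix}e\\ d\end{bmatrix}
=\begin{bmatrix}J(v_*)e-\vect(ES_*+V_*D)\\ \vect(E^TV_*+V_*^TE)\end{bmatrix}.
\end{equation}
The matrix $F_*'$ is the one in \cite[equation~(11)]{JU}.

The order of Newton's method depends on the smoothness of $F$, which is left implicit in \cite{JU}. If $F_*'$ is invertible, Newton's method converges superlinearly for continuous $J$. It converges with order at least $1+q$ if, for some $L\ge0$ and $0<q\le1$,
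\begin{equation}\label{eq:holder}
\|J(v)-J(v_*)\|\le L\|v-v_*\|^q\qquad\text{for all $v$ near $v_*$};
\end{equation}
see \cite{DES,OR}. We prove both statements for \eqref{eq:step}. The quadratic case $q=1$ includes every $A$ that is twice continuously differentiable near $V_*$.

\section{Convergence theory}\label{sec:conv}

\subsection{Local convergence for an invertible Jacobian}\label{sec:proof}

\begin{theorem}[Convergence order]\label{thm:main}
Let Assumption~\ref{asmp} hold, and let $F_*'$ be invertible with smallest singular value $\sigma$. If a sequence $x^{(k)}$ satisfies \eqref{eq:step} and converges to $x_*$, then
\[
\|x^{(k+1)}-x_*\|=o\bigl(\|v^{(k)}-v_*\|\bigr).
\]
If \eqref{eq:holder} holds as well, then for all large $k$
\[
\|x^{(k+1)}-x_*\|\le\frac{4L}{\sigma}\,\|v^{(k)}-v_*\|^{1+q}\le\frac{4L}{\sigma}\,\|x^{(k)}-x_*\|^{1+q}.
\]
\end{theorem}

\begin{proof}
Put $E=V^{(k+1)}-V_*$ and $D=S^{(k+1)}-S_*$. Subtracting $f(v_*)=\vect(V_*S_*)$ and $V_*^TV_*=I_p$ from \eqref{eq:step} gives
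\begin{equation}\label{eq:error}
\begin{bmatrix}
J(v^{(k)})e-\vect(ES^{(k+1)}+V_*D)\\
\vect(E^TV^{(k+1)}+V_*^TE)
\end{bmatrix}
=\begin{bmatrix}r_k\\0\end{bmatrix},
\qquad r_k:=f(v_*)-J(v^{(k)})v_* .
\end{equation}
Regard the left-hand side as a linear map $M_k$ applied to $(e,d)$, with coefficients $J(v^{(k)})$, $S^{(k+1)}$, $V^{(k+1)}$ and $V_*$. Comparison with \eqref{eq:jac} shows that $M_k\to F_*'$. For large $k$ we thus have $\|M_k-F_*'\|\le\sigma/2$, and hence
\begin{equation}\label{eq:bound}
\|x^{(k+1)}-x_*\|\le\frac{2}{\sigma}\,\|r_k\| .
\end{equation}

Differentiating $f(tv)=tf(v)$ at $t=1$ gives $J(v)v=f(v)$ near $v_*$. Therefore, with $u=v^{(k)}-v_*$ and $k$ large,
\begin{equation}\label{eq:remainder}
r_k=J(v^{(k)})u-\bigl(f(v^{(k)})-f(v_*)\bigr)=\int_0^1\bigl(J(v_*+u)-J(v_*+tu)\bigr)u\,dt .
\end{equation}
This is $o(\|u\|)$ because $J$ is continuous, and its norm is at most $2L\|u\|^{1+q}$ under \eqref{eq:holder}. Both claims now follow from \eqref{eq:bound}.
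\end{proof}

\subsection{Local convergence for several eigenvectors}\label{sec:several}

Theorem~\ref{thm:main} is stated and proved for every $p$, like the theorem in \cite{JU}. However, the matrix $E^TV_*+V_*^TE$ in \eqref{eq:jac} is symmetric, so
\[
\rank F_*'\le m:=np+\tfrac12p(p+1).
\]
Since $F_*'$ has order $np+p^2$, the invertibility hypothesis of either theorem can hold only for $p=1$.

Our proof uses less than invertibility: it only needs $F_*'$ to be injective on a subspace containing the errors. To obtain such a subspace, we fix a reference matrix $W\in\RR^{n\times p}$ and solve \eqref{eq:step} simultaneously with the side condition
\begin{equation}\label{eq:side}
W^TV^{(k+1)}\ \text{is symmetric}.
\end{equation}
For $p=1$ this condition is void, and $\rank F_*'=m$ means that $F_*'$ is invertible.

\begin{theorem}[Aligned iterates]\label{thm:aligned}
Let Assumption~\ref{asmp} hold, let $A(VQ)=A(V)$ for all $V$ and all orthogonal $Q\in\RR^{p\times p}$, and let $\rank F_*'=m$. Suppose that $W^TV_*$ is symmetric positive definite, and set $\mathcal X=\{x: W^TV\text{ is symmetric}\}$. Then the following hold.
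\begin{itemize}
\item[(a)] The number $\sigma:=\min\{\|F_*'z\|: z\in\mathcal X,\ \|z\|=1\}$ is positive. With this $\sigma$, the conclusions of Theorem~\ref{thm:main} hold for every sequence that satisfies \eqref{eq:step} and \eqref{eq:side} and converges to $x_*$.
\item[(b)] There are $\delta>0$ and a neighborhood $\mathcal N$ of $x_*$ in $\mathcal X$ with the following property. Starting from any $v^{(0)}$ with $\|v^{(0)}-v_*\|<\delta$, each step \eqref{eq:step}, \eqref{eq:side} has exactly one solution in $\mathcal N$, and the sequence so defined converges to $x_*$.
\end{itemize}
\end{theorem}

The proof is given in Appendix~\ref{sec:appendix}. Orthogonal invariance is a consequence of the basis invariance in \cite{JU}. The condition on $W$ only selects a basis of the solution subspace: whenever $W^TV_*$ is nonsingular, the polar decomposition provides an orthogonal $Q$ for which $W^TV_*Q$ is symmetric positive definite.

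\section{Examples}\label{sec:examples}

\subsection{Scalar nonlinearity}

The order in Theorem~\ref{thm:main} cannot be improved. Take $n=2$, $p=1$ and $0<q\le1$. With $\tau=v_2/v_1$, let $A(v)=\diag(0,1+|\tau|^q)$, and put $A(v)=0$ if $v_1=0$. For $v_1\ne0$ we have
\[
J(v)=\begin{bmatrix}0&0\\ -q\tau|\tau|^q&1+(1+q)|\tau|^q\end{bmatrix}.
\]
At the solution $v_*=(1,0)^T$, $S_*=0$, condition \eqref{eq:holder} holds. The matrix $F_*'$ maps $(e_1,e_2,d)$ to $(-d,e_2,2e_1)$ and is invertible. We satisfy \eqref{eq:step} by taking $S^{(k+1)}=0$ and letting $v^{(k+1)}$ be the unit null vector of $J(v^{(k)})$ with positive first entry. Then
\[
\tau_{k+1}=\frac{q\,\tau_k|\tau_k|^q}{1+(1+q)|\tau_k|^q}.
\]
If $\tau_0\neq0$, then $0<|\tau_{k+1}|\le|\tau_k|/2$ and $|\tau_{k+1}|/|\tau_k|^{1+q}\to q$. Since $\|x^{(k)}-x_*\|/|\tau_k|\to1$, the order is exactly $1+q$.

\subsection{Invariant subspace}

Theorem~\ref{thm:aligned}(a) is false without \eqref{eq:side}, even for a linear problem. Take $n=3$, $p=2$ and $A=\diag(0,0,1)$. Let $V_*$ consist of the first two columns of $I_3$, and let $S_*=0$. By \eqref{eq:jac}, a pair $(E,D)$ lies in the kernel of $F_*'$ exactly when $D=0$, the last row of $E$ vanishes, and the upper $2\times2$ block of $E$ is skew-symmetric. Hence $\rank F_*'=9=m$.

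Let $R_k$ be the plane rotation through the angle $1/(k+1)$. The pairs $V^{(k)}=V_*R_k$, $S^{(k)}=0$ satisfy \eqref{eq:step} and converge monotonically to $(V_*,S_*)$. Their error is asymptotic to $\sqrt2/k$, so the convergence of the pairs is not even linear.

\section{Conclusions and Outlook}

For scaling invariant problems with an invertible Jacobian, the order of a convergent J-version sequence can be read off from the error equation \eqref{eq:error}: its matrix tends to the Jacobian at the solution, and its right-hand side is a Taylor remainder. For orthogonally invariant problems with $p>1$ and a Jacobian of maximal rank, the same equation gives the same order once the basis is fixed by \eqref{eq:side}. In that case we have shown that the steps are locally well defined, but we have not addressed how to compute them efficiently.

\appendix
\section{Proof of Theorem~\ref{thm:aligned}}\label{sec:appendix}

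\begin{proof}
(a) Let $\Omega\in\RR^{p\times p}$ be skew-symmetric and $Q(t)=\exp(t\Omega)$. By orthogonal invariance, $(V_*Q(t),\,Q(t)^TS_*Q(t))$ solves \eqref{eq:main} for all $t$. Differentiation at $t=0$ shows that
\begin{equation}\label{eq:kernel}
(E,D)=(V_*\Omega,\ S_*\Omega-\Omega S_*)
\end{equation}
lies in the kernel of $F_*'$. These pairs form a space of dimension $p(p-1)/2=np+p^2-m$, so they are the whole kernel.

Put $H=W^TV_*$. If the pair \eqref{eq:kernel} lies in $\mathcal X$, then $H\Omega$ is symmetric, that is, $H\Omega+\Omega H=0$. In an orthonormal eigenbasis of $H$, with eigenvalues $\mu_i>0$, this reads $(\mu_i+\mu_j)\Omega_{ij}=0$. Thus $\Omega=0$, so $F_*'$ is injective on the linear space $\mathcal X$ and $\sigma>0$. By \eqref{eq:side}, every error $x^{(k+1)}-x_*$ lies in $\mathcal X$. Hence \eqref{eq:bound} again follows from \eqref{eq:error} and $\|M_k-F_*'\|\le\sigma/2$. The rest of the proof of Theorem~\ref{thm:main} is unchanged.

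(b) Let $\mathcal Y=\RR^{np}\times\{\vect(Z):Z=Z^T\in\RR^{p\times p}\}$, and define a polynomial map
\[
G:\RR^{np\times np}\times\mathcal X\to\mathcal Y,\qquad
G(K,x)=\begin{bmatrix}Kv-\vect(VS)\\ \vect(V^TV-I_p)\end{bmatrix}.
\]
A step \eqref{eq:step}, \eqref{eq:side} is the equation $G(J(v^{(k)}),x^{(k+1)})=0$. Since $J(v_*)v_*=f(v_*)$, we have $G(J(v_*),x_*)=0$. The derivative with respect to $x$ at this point is $F_*'$ restricted to $\mathcal X$, which is injective by (a). As $W$ has full column rank, $\dim\mathcal X=m=\dim\mathcal Y$, so this derivative is bijective. By the implicit function theorem \cite[Theorem~9.28]{R}, there is a neighborhood $\mathcal N$ of $x_*$ in $\mathcal X$ in which $G(K,x)=0$ has exactly one solution $x=\xi(K)$ for each $K$ near $J(v_*)$. The function $\xi$ is continuous and $\xi(J(v_*))=x_*$.

With $x^{(k+1)}=\xi(J(v^{(k)}))$, both $M_k$ and $r_k$ are functions of $v^{(k)}$ alone. By continuity and \eqref{eq:remainder}, there is $\delta>0$ such that, whenever $\|v^{(k)}-v_*\|<\delta$, the step is defined and
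\[
\|M_k-F_*'\|\le\frac\sigma2,\qquad \|r_k\|\le\frac\sigma4\,\|v^{(k)}-v_*\| .
\]
Then \eqref{eq:bound} gives $\|x^{(k+1)}-x_*\|\le\frac12\|v^{(k)}-v_*\|$, and the claim follows by induction.
\end{proof}

\end{document}
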